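\documentclass[12pt]{article}

\usepackage{amssymb,amsmath}

\newcommand{\eps}{\varepsilon}
\newcommand{\lam}{\lambda}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bP}{\mathbf{Pr}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sall}{\sigma_{\rm all}}
\newcommand{\spos}{\sigma_{\rm pos}}

\newtheorem{propn}{Proposition}
\newtheorem{cor}[propn]{Corollary}

\begin{document}

\begin{center}
{\large Lower bounds on the peak sidelobe level in binary linear codes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Mercer gave one upper bound on the peak sidelobe level for almost all
binary sequences of length~$n$, and another for a positive proportion
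of them. Both are asymptotic to $\sqrt{2n\log n}$. We ask how far they
can be lowered, to $\sqrt{2cn\log n}$, by passing to a linear code of
fixed rate $R>0$. For almost all codewords, we prove that the infimum
of the attainable constants $c$ is exactly~$R$. For a positive
proportion of codewords, it is strictly smaller whenever $R<1$. We
determine it within a factor of~$2$ at every rate, and prove that it
is $8R^2+O(R^3)$ as $R\to0$. In cyclic and other transitive codes of
dimension $n^{1-o(1)}$, no constant $c<1$ is attainable in either sense.
\end{abstract}

Let $\cB_n=\{+1,-1\}^n$ be the set of {\bf binary sequences} of
length~$n$. The {\bf autocorrelations} and the
{\bf peak sidelobe level} of $A=(a_0,\ldots,a_{n-1})$ are
$$
c_k(A)=\sum_{j=0}^{n-k-1}a_ja_{j+k}
\qquad\mbox{and}\qquad
\mu(A)=\max_{1\le k\le n-1}\abs{c_k(A)}.
$$
We identify $x\in\mathbb{F}_2^n$ with the sequence whose entries are
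$(-1)^{x_j}$. A {\bf linear code} is a subspace of $\mathbb{F}_2^n$,
and a {\bf coset} is a translate of a linear code (possibly the code
itself). A linear code is {\bf transitive} if the permutations of the
positions that preserve it act transitively. Cyclic codes and
Reed--Muller codes are transitive, however their positions are ordered.

A {\bf family} consists of one code or coset for each length $n$ in
some infinite set. It has {\bf rate} $R$ if the dimension is
$(R+o(1))n$. A property holds for {\bf almost all} sequences of a
family if the proportion having it tends to~$1$, and for a
{\bf positive proportion} if the lower limit of that proportion is
positive. Logarithms are natural.

Following work of Moon \& Moser \cite{MM} and Alon, Litsyn \& Shpunt
\cite{ALS}, Schmidt \cite{Sch} showed that
$\mu(A)=(1+o(1))\sqrt{2n\log n}$ for almost all $A\in\cB_n$.
Mercer \cite{Mer} sharpened the upper bound. For fixed $\eps>0$, his
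estimates give
\begin{align*}
\mu(A)&\le\sqrt{2n(\log n-(1-\eps)\log\log n)},\\
\mu(A)&\le\sqrt{2n(\log n-\log\log n+\log2+\eps)}
\end{align*}
for almost all and for a positive proportion of $A\in\cB_n$,
respectively. Recently Kasugai \cite{Kas} proved that
$\mu(A)^2/2n-\log n+\frac32\log\log n$ has a limiting distribution,
which settles both questions for the whole of~$\cB_n$. The same paper
shows that sequences with $\mu(A)=O(\sqrt n)$ exist for every~$n$.
They are segments of $m$-sequences, and come from linear codes of
dimension about $\log_2n$.

This leaves the codes of intermediate size. Restricting to a coset is
a classical way to look for good sequences: Golay's skew-symmetric
sequences \cite{Gol} form a family of rate~$1/2$. How much can Mercer's
two bounds be improved by the best choice of parity checks? The lower
bounds in \cite{ALS,Kas,Sch} for random sequences assume independent
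entries, and we know of no earlier answer for general codes.

For $0<R\le1$, let $\sall(R)$ be the infimum of the constants $c>0$
such that, in some family of linear codes of rate~$R$, almost all
sequences satisfy
\begin{equation}\label{target}
\mu(A)\le\sqrt{2cn\log n}.
\end{equation}
Define $\spos(R)$ in the same way, with a positive proportion in place
of almost all. Allowing cosets would not change $\spos(R)$, since a
coset is at least half of its linear span. Schmidt's theorem implies
that both constants are $1$ for the family~$\cB_n$. Our results are as
follows.

\begin{propn}
For $0<R\le1$, we have $\sall(R)=R$.
\end{propn}

For $t>1$, put
$$
H_t(R)=t(2rR-r^2),\qquad\mbox{where }
r=\min\Big(R,\ 1-\sqrt{1-1/t}\Big).
$$
The graph of $H_t$ follows the parabola $tR^2$, and then a tangent
line to the point $(1,1)$. In particular $H_t(R)<R$ for $0<R<1$, and
$H_8\le2H_4$.

\begin{propn}
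For $0<R\le1$, we have $H_4(R)\le\spos(R)\le H_8(R)$.
\end{propn}

\begin{propn}
As $R\to0$, we have $\spos(R)=8R^2+O(R^3)$.
\end{propn}

Thus Mercer's distinction between almost all and a positive
proportion, which affects only lower-order terms in~$\cB_n$, changes
the leading constant at every rate $0<R<1$. At small rates, the best
bounds are $\sqrt{2R}\sqrt{n\log n}$ and about $4R\sqrt{n\log n}$.
The examples giving the upper bounds exist for all large lengths. We do
not determine $\spos(R)$ exactly for fixed $0<R<1$.

The next result allows the rate to tend to zero.

\begin{propn}
Let $0<\eps<1$. In any family of cosets of dimension $d=n^{1-o(1)}$,
almost all sequences satisfy
$$
\mu(A)>(1-\eps)\,\frac dn\,\sqrt{2n\log n}.
$$
If the underlying linear codes are transitive, then the factor $d/n$
can be omitted.
\end{propn}

\begin{cor}
If a positive proportion of the sequences in a family of cosets
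satisfy $\mu(A)=O(\sqrt n)$, then the dimension is $O(n/\sqrt{\log n})$.
\end{cor}

For the lower bounds, we first pass to a large subcode with few short
linear relations (Fact~A). On its cosets, most autocorrelations behave
like Gaussian variables (Fact~B), so a small peak sidelobe level forces
most of their variances to be small (Fact~C). It then remains to find
how small those variances can be.

We need some terminology. For a linear code $C$, let $v_j$ be the
functional $x\mapsto x_j$ on~$C$. Position $j$ is {\bf frozen} if
$v_j=0$. The other positions fall into {\bf classes}, two positions
being in the same class if their functionals agree. A {\bf circuit} is
a minimal nonempty set of positions whose functionals sum to zero. For
$D\ge1$, write $\kappa=D(\log n)^3$. We call $C$ {\bf $D$-regular} if
each class has at most $D$ positions and, for every~$s$, each position
lies in at most $\kappa^{s-1}$ circuits of size~$s$.

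{\bf Fact A.} If $n$ is large, then for every $D\ge1$, every linear
code of length $n$ has a $D$-regular subcode of codimension at most
$2n/D$.

The idea of removing short relations by fixing a few variables is known
as pinning; see \cite{CEGHR}. We need control of circuits of all sizes
through every position, and for this we use the theorem of Frankston,
Kahn, Narayanan \& Park \cite[Theorem 1.1]{FKNP}. A nonempty family
$\cH$ of subsets of an $n$-set is {\bf $\kappa$-spread} if each set $U$
is contained in at most $\kappa^{-|U|}|\cH|$ of its members. Their
theorem gives an absolute constant $B$ such that, if $\cH$ is
$\kappa$-spread and $p=B(\log n)/\kappa\le1$, then a random set
containing each element independently with probability $p$ contains a
member of $\cH$ with probability at least~$1/2$. The way we find a
spread family is the usual one from work on sunflowers \cite{ALWZ}.

{\bf Proof of Fact A.} We build a subspace $W$ of the dual space
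of~$C$. The subcode will be its annihilator, whose coordinate
functionals are the $v_j$ modulo~$W$. Start with $W=0$. As long as the
subcode is not $D$-regular, take one of the following steps.

(i) If some class has more than $D$ positions, adjoin to $W$ the
functional of one of them.

(ii) Otherwise, some position $j$ lies in more than $\kappa^{s-1}$
circuits of size~$s$ of the current subcode. Choose a maximal set
$I\ni j$ that lies in more than $\kappa^{s-|I|}$ of these circuits.
Then $|I|<s$. Deleting $I$ from the circuits of size $s$ that contain
it gives a family $\cH$, which is $\kappa$-spread by the maximality
of~$I$. The functional $w=\sum_{i\in I}v_i$ is not in~$W$, because $I$
is a proper nonempty subset of a circuit. Also,
\begin{equation}\label{repr}
w\equiv\sum_{i\in U}v_i\pmod W\qquad\mbox{for every }U\in\cH.
\end{equation}
Adjoin $w$ to $W$.

Each step increases $\dim W$, so there are at most $n$ steps. At most
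$n/D$ are of type~(i), since each of those freezes more than $D$ new
positions.

After the process has ended, let $Y$ be the union of
$\lceil\log_24n\rceil$ independent random sets of density~$p$. With
probability at least $3/4$, it contains a member of every family $\cH$
that was used. With probability at least $1/2$, its size is at most
$2pn\lceil\log_24n\rceil$, which is at most $n/D$ for large~$n$. Fix a
set $Y$ with both properties. By (\ref{repr}) and induction on the
steps, $W$ lies in the span of the $v_i$ with $i\in Y$ and the
functionals adjoined in steps of type~(i). Hence $\dim W\le2n/D$,
which proves Fact~A.

We now describe a uniformly random sequence in a coset $y+C$ of a
$D$-regular code. Extend all vectors by zeros to~$\Z$, let $T$ be the
shift, and write
$$
c_k(x)=\ip{x}{T^kx},\qquad S_k=T^k+T^{-k}\qquad(k\in\Z).
$$
Let $g$ be the restriction of the sequence $((-1)^{y_j})$ to the frozen
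positions, and let $h_\alpha$ be its restriction to the class~$\alpha$.
Then
$$
A=g+\sum_\alpha f_\alpha h_\alpha,\qquad f_\alpha=(-1)^{v_\alpha(x)},
$$
where $v_\alpha$ is the functional of the class and $x$ is uniform
in~$C$. The signs $f_\alpha$ need not be independent. Let $N$ be the
number of classes and $m$ the number of positions that are not frozen,
so that $m\ge N\ge\dim C$.

An {\bf edge} is a set $e$ of one or two classes. Put
$f_e=\prod_{\alpha\in e}f_\alpha$ and
$v_e=\sum_{\alpha\in e}v_\alpha\ne0$. For each shift $1\le k\le n-1$,
we have $c_k(A)=b_k+Z_k$, where
$$
b_k=c_k(g)+\sum_\alpha c_k(h_\alpha),\qquad Z_k=\sum_ez_k(e)f_e,
$$
$$
z_k(\{\alpha\})=\ip{h_\alpha}{S_kg},\qquad
z_k(\{\alpha,\beta\})=\ip{h_\alpha}{S_kh_\beta}.
$$
The $z_k(e)$ are integers. Counting the products $a_ja_{j+k}$ that
contribute to them gives
\begin{equation}\label{counts}
\sum_e|z_k(e)|\le n,\qquad
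\sum_{e\ni\alpha}|z_k(e)|\le2D,\qquad
\sum_k|z_k(\{\alpha,\beta\})|\le D^2,
\end{equation}
and similarly
\begin{equation}\label{inner}
\sum_{k\ge1}\sum_\alpha|c_k(h_\alpha)|\le Dn.
\end{equation}
Finally, let $V_k=\sum_ez_k(e)^2$, so that $V_k\le2Dn$. This would be
the variance of $c_k(A)$ if the $f_\alpha$ were independent.

{\bf Fact B.} Suppose $D=n^{o(1)}$. Then $\bE Z_k^2\le n^{1+o(1)}$
uniformly in~$k$. There is an exceptional set of at most $n^{1/2+o(1)}$
shifts such that
$$
\bE\exp(\lam Z_k+\lam'Z_l)
=(1+o(1))\exp\Big(\tfrac12\|\lam z_k+\lam'z_l\|^2\Big)
$$
uniformly for $k,l$ outside that set and real
$|\lam|,|\lam'|\le n^{-2/5}$. The exceptional set is empty if the
$v_\alpha$ are linearly independent.

{\bf Proof of Fact B.} In this proof, a circuit is a minimal nonempty
set of {\it classes} with zero sum. Each has size at least~$3$. By
choosing one position from each class, we see that a class lies in at
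most $\kappa^{s-1}$ circuits of size~$s$.

Call distinct edges $e,e'$ {\it twins} if $v_e=v_{e'}$. Twins are
disjoint, their union is a circuit of size $3$ or~$4$, and at least one
of them has two elements. So an edge has at most $2\kappa^3$ twins, and
$\bE Z_k^2\le(1+2\kappa^3)V_k$. Also, at most $6\kappa^3n$ two-element
edges have a twin. Call $k$ exceptional if $z_k$ is nonzero on more
than $\sqrt n$ of these. By (\ref{counts}), at most
$6\kappa^3D^2\sqrt n$ shifts are exceptional.

Let $k,l$ be unexceptional. From now on we consider only edges on which
$z_k$ or $z_l$ is nonzero. There are at most $2n$ of them, and at most
$4D$ contain any one class. Put $t_e=\lam z_k(e)+\lam'z_l(e)$, so that
$|t_e|\le\tau$, where $\tau=4Dn^{-2/5}$. Expanding
$\exp(t_ef_e)=\cosh t_e\,(1+f_e\tanh t_e)$ gives
$$
\bE\exp\Big(\sum_et_ef_e\Big)
=\prod_e\cosh t_e\cdot\sum_F\prod_{e\in F}\tanh t_e,
$$
where $F$ runs over the sets of edges with $\sum_{e\in F}v_e=0$. The
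first factor is $\exp(\frac12\sum t_e^2+O(n\tau^4))$, and
$n\tau^4\to0$. Every $F$ is a disjoint union of minimal nonempty such
sets. So if $\nu_s$ counts the minimal ones of size~$s$, the second
factor differs from $1$ by at most $\exp(\sum_s\nu_s\tau^s)-1$. We have
$\nu_1=0$ and $\nu_2\le4\kappa^3\sqrt n$, whence $\nu_2\tau^2\to0$.

Now let $F$ be minimal of size~$s$. The classes lying in an odd number
of its edges have zero sum, so we can partition them into circuits.
These circuits and the edges of $F$ form a set system on at most $2s$
classes. It is connected, since the edges in each of its components
have zero sum.

Give each edge weight $1/(4D)$ and each circuit of size $t$ weight
$(2\kappa)^{-t}$, and give a collection of these the product of their
weights. The edges and circuits through one class have total weight at
most~$2$, so all collections of them have total weight at most
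$\exp(2)<9$. A connected system can be described by choosing a first
class, visiting its classes in breadth-first order, and listing at each
class the members through it that have not yet been listed. Hence our
systems have total weight at most $n\,9^{2s}$. Each has weight at least
$(4D)^{-s}(2\kappa)^{-2s}$. Therefore $\nu_s\le n(1296D\kappa^2)^s$,
and
$$
\sum_{s\ge3}\nu_s\tau^s\le n^{1-6/5+o(1)}\to0.
$$
This proves Fact B.

{\bf Fact C.} Let $D=n^{o(1)}$ and $V=n^{1+o(1)}$. Suppose that, in a
family of cosets of $D$-regular codes, a positive proportion of the
sequences satisfy $\mu(A)\le\sqrt{2V\log n}$. Then:

(a) $\max_k|b_k|\le n^{1/2+o(1)}$ and
$\sum_{k\in\Z}c_k(g)^2\le n^{2+o(1)}$;

(b) $\sum_kw_kV_k\le(1+o(1))V$ for any nonnegative weights with
$\sum_kw_k\le1$ and $\max_kw_k\le n^{-1+o(1)}$.

{\bf Proof of Fact C.} Choose $k$ with $|b_k|$ largest. By Fact~B and
Chebyshev's inequality, $|Z_k|\le n^{1/2+o(1)}$ for almost all
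sequences. One of these also satisfies the bound on~$\mu(A)$, which
gives the first part of~(a). The second part follows from the first and
(\ref{inner}).

For (b), we study pairs of shifts, as Schmidt does in \cite{Sch}. We
first show that
\begin{equation}\label{gram}
\sum_{k,l}\ip{z_k}{z_l}^2\le n^{3+o(1)}.
\end{equation}
Write the Gram matrix of the $z_k$ as $\Gamma_1+\Gamma_2$, separating
the one-element and two-element edges. By (\ref{counts}), each row of
$\Gamma_2$ has absolute sum at most $D^2n$, so the squares of the
entries of $\Gamma_2$ sum to at most $D^4n^3$. The $h_\alpha$ are
orthogonal, with $\|h_\alpha\|^2\le D$. Hence
$0\preceq\Gamma_1\preceq D\Gamma$ in the semidefinite order, where
$$
\Gamma_{kl}=\ip{S_kg}{S_lg}=2c_{k-l}(g)+2c_{k+l}(g).
$$
So $\tr\Gamma_1^2\le D^2\tr\Gamma^2\le16D^2n\sum_kc_k(g)^2$, and (a)
gives (\ref{gram}).

Fix $\eps>0$, and fix $\eta>0$ with $(1+\eps)(1-5\eta)>1$. Since
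$V_k\le2Dn$, it suffices to show that, for large~$n$, at most
$n^{1-\eta}$ shifts have $V_k>(1+\eps)V$. Suppose otherwise, pass to a
subfamily, and discard the exceptional shifts of Fact~B. At least
$n^{1-\eta}/2$ such shifts remain. By (\ref{gram}), at most
$n^{1+2\eta+o(1)}$ pairs of them have $|\ip{z_k}{z_l}|>n^{1-\eta}$.
Tur\'an's theorem gives a subset $\cK$, of size at least
$n^{1-4\eta-o(1)}$, containing no such pair.

For $k\in\cK$, let $Y_k=\pm Z_k/\sqrt{V_k}$, with the sign chosen so
that $\pm b_k\ge0$. Then $|c_k(A)|\ge Y_k\sqrt{V_k}$. Put
$\lam=\sqrt{2(1-5\eta)\log n}$ and $L_k=\exp(\lam Y_k-\lam^2/2)$. For
fixed real $t,t'$, Fact~B gives
$$
\bE\Big[L_kL_l\exp\big(t(Y_k-\lam)+t'(Y_l-\lam)\big)\Big]
\to\exp\big((t^2+t'^2)/2\big)
$$
uniformly for distinct $k,l\in\cK$. By the continuity theorem for
moment generating functions, the law of $(Y_k-\lam,Y_l-\lam)$ weighted
by $L_kL_l$ tends to the standard Gaussian law in the plane, however
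the pair is chosen for each~$n$. The same argument applies to a single
shift. Let $X_k=L_k$ if $|Y_k-\lam|\le1$, and $X_k=0$ otherwise. Then,
uniformly,
$$
\bE X_k\to q,\qquad\bE X_kX_l\to q^2\quad(k\ne l),
$$
where $q>0$ is the Gaussian measure of $[-1,1]$. Moreover,
$$
\bE X_k^2\le\exp(\lam^2/2+\lam)\,\bE X_k=n^{1-5\eta+o(1)}=o(|\cK|).
$$
By Chebyshev's inequality, $\sum_{k\in\cK}X_k>0$ for almost all
sequences. For large $n$, those sequences satisfy
$$
\mu(A)\ge(\lam-1)\sqrt{(1+\eps)V}>\sqrt{2V\log n}.
$$
This contradicts the hypothesis and proves Fact C.

The next two facts supply our examples. We need several symmetric
vectors whose autocorrelations are $o(\sqrt{n\log n})$ simultaneously.
They come from a standard combination of completed exponential sums and
randomized rounding.

{\bf Fact D.} Let $\cF$ be a fixed finite set of step functions
$\mathbb{R}/\Z\to[-1,1]$, each with integral zero. For all large $L$,
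there are points $\theta_j=\theta_{-j}$, for $|j|\le L$, such that for
each $F\in\cF$ the vector $x=(F(\theta_j))_{|j|\le L}$ satisfies
$$
\max_{k\ge1}|c_k(x)|=O\big(\sqrt L\,(\log L)^{2/5}\big).
$$

{\bf Proof of Fact D.} Take a prime $p$ with $4L<p<8L$, and put
$\eta=(\log L)^{-1/5}$ and $L'=\lceil\eta L\rceil$. Let $w$ be the
convolution on $\Z$ of the indicator of $[-L+L',L-L']$ with the uniform
distribution on $[-L',L']$. Choose $\theta_0,\ldots,\theta_L$
independently: with probability $w_j$ take $\theta_j$ uniform on the
arc $[j^4/p,\,j^4/p+\eta]$, and otherwise take it uniform on the
circle. Then $\bE x_j=w_jF_\eta(j^4/p)$, where $F_\eta(\theta)$ is the
average of $F$ on $[\theta,\theta+\eta]$. For $1\le k\le2L$, the
entries $x_j$ and $x_{j+k}$ are independent unless $j=-k/2$. Regarding
$w$ as a function modulo~$p$, we obtain
$$
\bE c_k(x)=\sum_{j\bmod p}w_jw_{j+k}\,
F_\eta\big(j^4/p\big)F_\eta\big((j+k)^4/p\big)+O(1).
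$$
Both $w$ and $F_\eta$ are convolutions. By Cauchy--Schwarz and
Parseval, the coefficients in the Fourier expansion of each have
absolute sum $O(\eta^{-1/2})$. So the sum above is a combination, with
coefficients of absolute sum $O(\eta^{-2})$, of the sums
$$
\sum_{j\bmod p}\exp\big(2\pi i\,(uj^4+u'(j+k)^4+tj)/p\big),
$$
where $u,u'$ are nonzero integers. The $u$th coefficient of $F_\eta$ is
$O(\eta^{-1}u^{-2})$, so the terms in which $p$ divides both $u$ and
$u'$ contribute $o(1)$. In every other term, the polynomial has degree
$3$ or $4$ modulo~$p$, and the sum has modulus at most $3\sqrt p$ by
Weil's bound \cite[Theorem 5.38]{LN}. Thus
$\bE c_k(x)=O(\eta^{-2}\sqrt L)$.

The entry $x_j$ is constant unless $w_j<1$ or its arc meets a
discontinuity of~$F$. A residue has at most four fourth roots, so only
$O(\eta L)$ entries are random. Changing one $\theta_j$ changes
$c_k(x)$ by $O(1)$. McDiarmid's bounded differences inequality
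\cite{McD} therefore bounds the probability that
$|c_k(x)-\bE c_k(x)|>t$ by $2\exp(-t^2/O(\eta L))$. A union bound over
$k$ and $F$, with $t$ a large multiple of $\sqrt{\eta L\log L}$, proves
Fact~D.

An even vector and an odd vector produce no cross terms in the
autocorrelations of their sum. The same splitting into cosine and sine
parts is used in \cite{BBMST} to construct flat Littlewood polynomials.
Here we freeze the even part and leave the odd part random.

{\bf Fact E.} Let $\ell=2L+1\le n$. Let $g=(g_j)_{|j|\le L}$ be an even
vector with entries in $\{0,\pm1\}$, with $g_0\ne0$ and
$\max_{k\ge1}|c_k(g)|=o(\sqrt{n\log n})$. Let $\Omega$ be its set of
zeros in $[-L,L]$. The binary sequences $(a_{-L},\ldots,a_{n-L-1})$
with
$$
a_j=g_j\quad(|j|\le L,\ j\notin\Omega),\qquad
a_{-j}=-a_j\quad(j\in\Omega)
$$
form a coset of dimension $|\Omega|/2+n-\ell$. Suppose that, for a
constant~$c_0$,
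$$
2\max_{k\ge1}|\Omega\cap(\Omega-k)|+n-\ell\le(c_0+o(1))n.
$$
Then for every fixed $c>c_0$, almost all of these sequences satisfy
(\ref{target}).

{\bf Proof of Fact E.} The classes are the pairs
$\{\pm j\}\subset\Omega$ and the last $n-\ell$ single positions. Their
functionals are independent, which gives the dimension, and the
underlying code is $2$-regular. We have $b_k=c_k(g)+O(1)$.

If $\alpha$ is a pair, then $z_k(\{\alpha\})=0$, because $h_\alpha$ is
odd and $S_kg$ is even. For two pairs $\{\pm i\}$ and $\{\pm j\}$ with
$0<i<j$, the coefficient is zero unless $k=j\pm i$. In that case it is
$\pm2$, and it accounts for two elements of $\Omega\cap(\Omega-k)$. All
other coefficients come from the products $a_{j-k}a_j$ with $j>L$.
There are at most $n-\ell$ of these, and they belong to distinct edges.
Hence $V_k\le(c_0+o(1))n$ for all~$k$.

Take $V=(c_0+c)n/2$ and $\lam=\sqrt{2(\log n)/V}$. Fact~B and Markov's
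inequality give
$$
\bP\Big[|Z_k|>\sqrt{2V\log n}\Big]\le(2+o(1))\,n^{-2+V_k/V}=o(1/n),
$$
and summing over $k$ proves Fact E.

{\bf Proof of Proposition 1:}

We begin with the lower bound. Suppose that almost all sequences in a
family of linear codes $C$ of rate $R$ satisfy (\ref{target}), where
$0<c<R$. Choose constants $D$ and $c'$ with $c<c'<R-2/D$, and let $C'$
be the subcode given by Fact~A. Consider the coset $y+C'$, where $y$ is
uniform in~$C$. Its classes do not depend on~$y$.

The coefficient $z_k(e)$ is the sum of $(-1)^{y_j+y_{j+k}}$ over the
products $a_ja_{j+k}$ belonging to~$e$. Every character of $C$ has mean
$0$ or~$1$, so the mean of $z_k(e)^2$ is at least the number of those
products. (This is where we need a linear code rather than a coset.)
With $v_j$ denoting the functionals on~$C'$, it follows that
$$
\bE_yV_k\ge\#\{j<n-k:v_j\ne v_{j+k}\}\ge\dim C'-k.
$$
The last step holds because $v_0,\ldots,v_{k-1}$ and the sums
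$v_j+v_{j+k}$ span the dual space of~$C'$.

From now on, let $K=\lfloor n/\log n\rfloor$. The average
$(V_1+\cdots+V_K)/K$ is at most $2Dn$, and its mean is at least
$(R-2/D-o(1))n$. So it exceeds $c'n$ for a positive proportion of
the~$y$. On the other hand, for almost all $y$, at least half of $y+C'$
satisfies (\ref{target}). Choosing $y$ with both properties for each
large $n$ contradicts Fact~C(b), with $V=cn$. Hence $\sall(R)\ge R$.

For the upper bound, the case $R=1$ is given by~$\cB_n$. Otherwise take
$\ell=2L+1\sim(1-R)n$, and fix $c>R$ and an integer $t\ge1$. Apply
Fact~D to the $2^t-1$ nonempty products of the functions
$(-1)^{\lfloor2^i\theta\rfloor}$, where $1\le i\le t$. The resulting
vectors and the all-ones vector form a linear code of length~$\ell$.
Its dimension is $t$, since small autocorrelations prevent any nonempty
product from being constant. Append $n-\ell$ unrestricted positions. We
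obtain a linear code of dimension $t+n-\ell$, made up of $2^t$ cosets.
Fact~E applies to all but one of them, with $\Omega$ empty and $c_0=R$.
So a proportion at least $1-2^{-t}-o(1)$ of the code satisfies
(\ref{target}). Letting $t$ tend to infinity slowly enough gives
$\sall(R)\le R$, and Proposition~1 is proved.

In a single coset the coefficients can cancel, as Fact~E shows. To
bound the cancellation, we use the Fej\'er weights
$u_k=\max(K-|k|,0)/K^2$, which sum to~$1$. For any orthogonal operator
$U$, they satisfy
\begin{equation}\label{fejer}
\sum_{k\in\Z}u_k\ip{x}{U^kx}
=\Big\|\frac1K\sum_{i=1}^KU^ix\Big\|^2\ge0.
\end{equation}
For real symmetric matrices indexed by $\Z$, with finitely many nonzero
entries, define the symmetric bilinear form
$$
[X,Y]=\sum_{k\in\Z}u_k\tr(S_kXS_kY).
$$
We have $[X,Y]\ge0$ if $X$ and $Y$ are positive semidefinite. We also
have $[X,X]\ge0$ for every~$X$: expand the $S_k$, and apply
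(\ref{fejer}) to the maps $X\mapsto TXT$ and $X\mapsto TXT^{-1}$, which
are orthogonal for the entrywise inner product.

Let $P=\sum_\alpha h_\alpha h_\alpha^{\top}$ and $G=gg^{\top}$. For
$k\ge1$, the formulas for $z_k(e)$ give
$$
\tr(S_kPS_kP)+2\tr(S_kPS_kG)=2V_k+4\sum_\alpha c_k(h_\alpha)^2,
$$
and for $k=0$ the left side is at most $4Dn$. Under the hypotheses of
Fact~C, it follows from (\ref{inner}) and Fact~C(b) that
\begin{equation}\label{energy}
[P,P]+2[P,G]=4\sum_{k\ge1}u_kV_k+O(D^2n/K)\le(2+o(1))V.
\end{equation}

{\bf Proof of Proposition 2:}

Suppose a positive proportion of a family of rate $R$ satisfies
(\ref{target}). Apply Fact~A with $D=\log n$, and choose a coset of the
subcode in which the proportion is at least as large. These cosets
satisfy the hypotheses of Fact~C with $V=cn$, and they have
$N\ge(R-o(1))n$ classes.

Write $P=P_1+P_2$, where $P_1$ comes from the classes of size~$1$, and
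let $\Delta$ be the diagonal part of~$P_2$. Since $[P_2,G]\ge0$ and
$[P_2-\Delta,P_2-\Delta]\ge0$, inequality (\ref{energy}) gives
\begin{equation}\label{split}
[P_1,P_1]+2[P_1,P_2+G]+2[\Delta,P_2]-[\Delta,\Delta]\le(2c+o(1))n.
\end{equation}
Let $X$ be one of the diagonal matrices $P_1,\Delta$, and let $Y$ be
one of $P_1,P_2,\Delta,G$. Then
$$
[X,Y]=2\sum_{i,j}u_{i-j}X_{ii}Y_{jj}
+2\sum_jX_{jj}\sum_ku_kY_{j+k,j-k}.
$$
We claim that the second term is $o(n)$. If $Y\ne G$, the entries of
$Y$ have absolute sum at most $Dn$, so the term is $O(Dn/K)$. If $Y=G$,
write $u_k=\int_0^1\Phi(\theta)\exp(2\pi ik\theta)\,d\theta$, where
$\Phi\ge0$ and $\int\Phi=1/K$. Up to a factor of modulus~$1$, the sum
$\sum_k\exp(2\pi ik\theta)g_{j+k}g_{j-k}$ is entry $2j$ of the
convolution of $g$ with a modulation of~$g$. By Parseval and
Cauchy--Schwarz, this convolution has Euclidean norm at most
$(\sum_kc_k(g)^2)^{1/2}\le n^{1+o(1)}$. So the term has modulus at most
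$n^{3/2+o(1)}/K$, which proves the claim.

Let $\phi_t$, $\psi_t$ and $\omega_t$ be the averages of the diagonal
entries of $P_1$, $P_2$ and $G$ over the window $\{t,\ldots,t+K-1\}$.
Positions $i$ and $j$ lie together in exactly $K^2u_{i-j}$ windows. So
the left side of (\ref{split}) equals
$$
2\sum_{t\in\Z}\big(\phi_t^2+2\phi_t(\psi_t+\omega_t)+\psi_t^2\big)+o(n).
$$
For $0\le t\le n-K$ we have $\phi_t+\psi_t+\omega_t=1$. Also, each
class in $P_2$ has at least two positions. Hence
\begin{equation}\label{windows}
\sum_{t=0}^{n-K}(2\phi_t-\phi_t^2+\psi_t^2)\le(c+o(1))n,\qquad
\sum_{t=0}^{n-K}\Big(\phi_t+\frac{\psi_t}2\Big)\ge N-2K.
\end{equation}
Let $r=\min(R,1-\sqrt{3/4})$. For $\phi,\psi\ge0$ with $\phi+\psi\le1$,
we have
$$
2\phi-\phi^2+\psi^2-8r\Big(\phi+\frac\psi2\Big)+4r^2
=(\psi-2r)^2+\phi(2-8r-\phi)\ge0.
$$
This is clear if $\phi\le2-8r$. Otherwise $\psi\le1-\phi<2r$, so the
expression is at least its value at $\psi=1-\phi$, which is
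$(1-2r)^2-4r\phi\ge1-8r+4r^2\ge0$. Summing over the windows and using
(\ref{windows}), we get $c\ge8rR-4r^2=H_4(R)$.

For the upper bound, we may assume $R<1$. Now let
$r=\min(R,1-\sqrt{7/8})$, and take $\ell=2L+1\le n$ with
$\ell/n\to(1-R)/(1-r)$. Let $F$ take the values $1,-1,0$ on arcs of
lengths $\frac12-r,\ \frac12-r,\ 2r$. Apply Fact~D to $F$ and
$1-F^2-2r$, and call the resulting vectors $g$ and~$x$.

The bound on the autocorrelations of $x$ shows that its Fourier
transform has modulus at most $n^{3/4+o(1)}$. Integrating against a
Dirichlet kernel, we find that the sum of $x$ over any interval is
$o(n)$. The zero set $\Omega$ of $g$ has indicator $x_j+2r$ on
$[-L,L]$, so
$$
|\Omega|=2r\ell+o(n),\qquad
\max_{k\ge1}|\Omega\cap(\Omega-k)|\le4r^2\ell+o(n).
$$
If $g_0=0$, replace it by $1$; this changes each of these quantities,
and each $c_k(g)$, by at most~$2$. Fact~E now gives cosets of rate $R$
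with
$$
c_0=1-\frac{(1-8r^2)(1-R)}{1-r}.
$$
If $r=R$, this is $8R^2$. Otherwise $1-8r^2=16r(1-r)$, and it is
$16rR-8r^2$. In both cases $c_0=H_8(R)$. Passing to the linear spans of
these cosets proves Proposition~2.

The remaining propositions rest on one more fact. Let $M_s$ be the
reflection given by $(M_sx)_j=x_{s-j}$. It commutes with every~$S_k$.

{\bf Fact F.} Assume the hypotheses of Fact~C. Let $J$ be a finite
interval of integers containing $[-K,n+K]$. Let $Q$ be either the
identity $I$, or $\frac12(I\pm M_s)$ with $J$ symmetric about $s/2$.
Let $\Pi$ be the orthogonal projection that restricts a vector to $J$
and then applies~$Q$. Then
$$
\Big(\sum_\alpha\|Qh_\alpha\|^2\Big)^2\le(1+o(1))\,V\tr\Pi.
$$
In particular, $m^2\le(1+o(1))Vn$.

{\bf Proof of Fact F.} For $|k|<K$, the vector $S_kh_\alpha$ is
supported in~$J$. Since $S_k^2=2I+S_{2k}$, inequality (\ref{fejer})
with $U=T^2$ gives
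$$
[P,\Pi]=\sum_\alpha\sum_ku_k\|S_kQh_\alpha\|^2
\ge2\sum_\alpha\|Qh_\alpha\|^2.
$$
A nonzero shift has no fixed point and a reflection has at most one, so
$|\tr(S_{2k}\Pi)|\le1$ for $k\ne0$. Therefore
$$
[\Pi,\Pi]\le\sum_ku_k\tr(S_k^2\Pi)\le(2+2/K)\tr\Pi+1.
$$
Now use $[P,\Pi]^2\le[P,P]\,[\Pi,\Pi]$ and (\ref{energy}). The last
assertion is the case $Q=I$ and $J=[-K,n+K]$.

{\bf Proof of Proposition 3:}

Proposition 2 gives $\spos(R)\le8R^2$. Suppose that a positive
proportion of a family of rate $R$ satisfies (\ref{target}), with
$c\le8R^2$. We must show that $c\ge8R^2-O(R^3)$. Throughout, $R$ is
sufficiently small, $n$ is sufficiently large for the given family, and
implied constants are absolute.

Pass to cosets of regular codes as in the proof of Proposition~2. By
Fact~F and Fact~C(a),
$$
(R-o(1))n\le N\le m\le(\sqrt8\,R+o(1))n,
$$
$$
c_0(g)=n-O(Rn),\qquad|c_k(g)|\le m+o(n)=O(Rn)\quad(k\ne0).
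$$
Put $\rho_t=\ip{g}{M_tg}$. By Parseval,
$\sum_t\rho_t^2=\sum_kc_k(g)^2\le n^{2+o(1)}$, so $|\rho_t|>Rn$ for at
most $n^{o(1)}$ values of~$t$. For each class, let
\begin{equation}\label{cost}
E_\alpha=\sum_{k\ge1}\ip{h_\alpha}{S_kg}^2
=\sum_{i,j\in\alpha}(h_\alpha)_i(h_\alpha)_j
\big(c_{i-j}(g)+\rho_{i+j}\big).
\end{equation}
To check the equality, write the first sum as half the sum over
$k\in\Z$, using $\ip{h_\alpha}{g}=0$, and expand. By Fact~C(b),
\begin{equation}\label{budget}
\sum_\alpha E_\alpha\le\sum_kV_k=O(R^2n^2).
\end{equation}

We first show that $g$ is nearly even or nearly odd about some point.
At least $(3N-m)/2\ge Rn/12$ classes have size at most~$2$. Discard the
$n^{o(1)}$ of them that contain a position $j$ with $|\rho_{2j}|>Rn$.
By (\ref{budget}), one of the others has $E_\alpha=O(Rn)$. It is not a
singleton, since (\ref{cost}) would then give $E_\alpha=n+O(Rn)$. So it
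is a pair $\{i,j\}$, and $E_\alpha=2n\pm2\rho_{i+j}+O(Rn)$. With
$s=i+j$, there is therefore a sign $\tau$ such that
$$
\rho_s=\tau n+O(Rn).
$$
As $\rho_s$ has at most $n-|s-n+1|$ nonzero terms, we have $s=n+O(Rn)$.
Also $\|g-\tau M_sg\|^2=O(Rn)$. This vector has integer entries, so
their absolute sum is $O(Rn)$ too. For every $t\ne s$, it follows that
$$
\rho_t=\tau\ip{M_sg}{M_tg}+O(Rn)=\tau c_{s-t}(g)+O(Rn)=O(Rn).
$$

Substituting in (\ref{cost}), we find that every class satisfies
\begin{equation}\label{cost2}
E_\alpha=n|\alpha|+\tau n\ip{h_\alpha}{M_sh_\alpha}+O(Rn|\alpha|^2).
\end{equation}
Let $Q=\frac12(I-\tau M_s)$. Then, for an absolute constant $B\ge1$,
$$
\|Qh_\alpha\|^2=\tfrac12\big(|\alpha|-\tau\ip{h_\alpha}{M_sh_\alpha}\big)
\ge|\alpha|-BR|\alpha|^2-\frac{E_\alpha}{2n}.
$$
By (\ref{cost2}), each singleton other than $\{s/2\}$ has
$E_\alpha\ge n/2$, so there are $O(R^2n)$ singletons by (\ref{budget}).
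At most $2BRm=O(R^2n)$ classes have more than $1/(2BR)$ positions. All
other classes satisfy $|\alpha|-BR|\alpha|^2\ge2-4BR$. Summing over
them and using (\ref{budget}) again, we obtain
$$
\sum_\alpha\|Qh_\alpha\|^2\ge2Rn-O(R^2n).
$$
Since $s=n+O(Rn)$, we can choose $J$ in Fact~F with
$\tr\Pi=n/2+O(Rn)$. That fact then gives $c\ge8R^2-O(R^3)$, which
proves Proposition~3.

{\bf Proof of Proposition 4:}

Apply Fact~A to the underlying linear code $C$, with
$D=(n/d)\log n=n^{o(1)}$. The subcode $C'$ has codimension at most
$2d/\log n$, so it has $m\ge(1-o(1))d$ positions that are not frozen.
If the first assertion fails, then along a subfamily, suitable cosets
of $C'$ satisfy the hypotheses of Fact~C with $V=(1-\eps)^2d^2/n$.
Fact~F gives $m\le(1-\eps+o(1))d$, a contradiction.

Now suppose $C$ is transitive. Choose $d$ positions whose functionals
on $C$ are independent, and move them by a uniformly random permutation
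preserving~$C$. On average, $d(n-m)/n$ of them land on positions that
are frozen in~$C'$. Their functionals are still independent on $C$, and
they vanish on~$C'$. Hence $d(n-m)/n\le2d/\log n$, so $m=(1-o(1))n$.
The preceding argument, with $V=(1-\eps)^2n$, proves the second
assertion.

{\bf Proof of Corollary 5:}

Otherwise $(d/n)\sqrt{\log n}\to\infty$ along a subfamily. There
$d=n^{1-o(1)}$, and Proposition~4 shows that almost all sequences have
$\mu(A)$ larger than any fixed multiple of~$\sqrt n$.

We close with some values, rounded to four places, of the constants in
Propositions 1 and~2. The number $\spos(R)$ lies between the two middle
columns.

\begin{center}
\begin{tabular}{c|c|c|c}
$R$ & $H_4(R)$ & $H_8(R)$ & $\sall(R)$ \\ \hline
0.01 & 0.0004 & 0.0008 & 0.0100 \\
0.05 & 0.0100 & 0.0200 & 0.0500 \\
0.10 & 0.0400 & 0.0700 & 0.1000 \\
0.25 & 0.1962 & 0.2250 & 0.2500 \\
0.50 & 0.4641 & 0.4833 & 0.5000 \\
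0.75 & 0.7321 & 0.7417 & 0.7500 \\
0.90 & 0.8928 & 0.8967 & 0.9000 \\
1.00 & 1.0000 & 1.0000 & 1.0000
\end{tabular}
\end{center}

\end{document}
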